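# On the Two-Thirds Threshold for Full LOLA

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a minmax problem two players pull one cost in opposite directions, so the progress of one can be undone by the other. In ordinary minimization, removing a fixed fraction of the optimality gap at every iteration drives the gap to zero, however small the fraction. This note asks what fraction is needed by a minimizer that anticipates the move of its opponent. For problems that are concave in the maximization and have a saddle point, the answer is more than two thirds, whatever the dimension and the conditioning.

Anticipation is the idea behind Learning with Opponent-Learning Awareness (LOLA) [1] and unrolled generative adversarial networks [2]. Local convergence of a variant of LOLA is proved in [3], and [4] treats an opponent that restarts at every iteration. Without structural assumptions on the cost, LOLA can cycle [5].

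Chinchilla [6] separated the idea from any particular update rule. In a *full descent ascent sequence*, the minimizer decreases the cost that will be reached after the next step of the maximizer. Full LOLA is gradient descent on this anticipated cost. It is asserted in [6] that a step size bound or an Armijo test makes all limit points stationary. We will see that neither is enough, even for $f(x,y)=xy$, which raises the question of how much descent is.

The closest earlier results concern inexact subproblem solvers. Inexact augmented Lagrangian methods for convex programs classically use summable errors [7] or relative tests on subgradients [8]. For linear saddle point systems, the inexact Uzawa method converges if each inner solve reduces the error by an explicit constant factor [9, 10], and there are extensions to some convex problems with linear constraints [11]. D'Orazio et al. [12] impose the same relative decrease as we do, on a different surrogate cost. They allow both players to be nonlinearly parametrized, but require a hidden operator that is $\mu$-strongly monotone and $L$-Lipschitz. Their sufficient fraction, $1-(\mu/L)^2$, tends to one as strong monotonicity is lost. To our knowledge, no sharp threshold was known for general convex-concave problems, nor a problem-independent one for a nonconvex minimizer.

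**Statement of Contributions:** In Section 2 we define sequences in which the maximizer takes $J$ gradient steps, while the minimizer anticipates $K\ge J$ steps and realizes a fraction $\theta$ of the available descent. Section 3 explains how to generate them. In Section 4 we prove that their limit points are global minmax points if $\theta>2J/(2K+J)$, with no convexity in the minimization and no strong concavity. A convex-concave polynomial has a cycle at equality. We also show that the result fails for the linearized cost of standard LOLA, even under exact minimization. Finally, we compute the exact threshold for local convergence, including at strict local minmax points that are not saddle points. The proofs are in the Appendix.

**Notation:** The transpose of $v$ is $v'$, the norm is Euclidean, and $\|v\|_H^2=v'Hv$. The projection onto $\mathcal Y$ is $\Pi$, and $t_+=\max\{t,0\}$. The $j$-th iterate of a map $T$ is $T^j$. The largest eigenvalue of a matrix with real spectrum is $\lambda_{max}(\cdot)$. For $G:\mathbb R^n\to\mathbb R^m$, the Jacobian $\nabla G$ has size $n\times m$, as does $\nabla_{xy}f$.

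## 2 Problem statement

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be nonempty, closed and convex, and let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ have a locally Lipschitz gradient. We study the minimization over $\mathcal X$ of $\Phi(x):=\sup_{y\in\mathcal Y}f(x,y)$.

### 2.1 Solution concepts

A point $(\bar x,\bar y)\in\mathcal X\times\mathcal Y$ is a *global minmax* if $f(\bar x,\bar y)=\Phi(\bar x)=\min_{\mathcal X}\Phi$. It is *stationary* if
$$(x-\bar x)'\nabla_xf(\bar x,\bar y)\ge0\ge(y-\bar y)'\nabla_yf(\bar x,\bar y)\qquad\forall(x,y)\in\mathcal X\times\mathcal Y.$$
A point $(x^*,y^*)\in\mathcal X\times\mathcal Y$ is a *saddle point* with value $f^*$ if
$$f(x^*,y)\le f^*\le f(x,y^*)\qquad\forall(x,y)\in\mathcal X\times\mathcal Y.\tag{1}$$
In that case $f^*=\min_{\mathcal X}\Phi$.

### 2.2 Sufficient full descent

Fix a step size $\beta>0$ and integers $1\le J\le K$. The ascent step, the anticipated cost and its best value are
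$$T_x(y):=\Pi\big(y+\beta\nabla_yf(x,y)\big),\qquad\hat f(x,y):=f\big(x,T_x^K(y)\big),\qquad\psi(y):=\inf_{x\in\mathcal X}\hat f(x,y).\tag{2}$$
The value $\psi(y)$ is finite in all the situations considered below.

**Definition 1 ($\theta$-full descent ascent)** *Let $\theta\in(0,1]$. A sequence $\{(x^k,y^k)\}$ in $\mathcal X\times\mathcal Y$ is a $\theta$-full descent ascent sequence if, for all $k$,*
$$\hat f(x^k,y^k)-\hat f(x^{k+1},y^k)\ge\theta\big(\hat f(x^k,y^k)-\psi(y^k)\big),\qquad y^{k+1}=T^J_{x^{k+1}}(y^k).\tag{3}$$
□

Nothing else is required of $x^{k+1}$. It may be far from $x^k$, and any algorithm may produce it. For $J=K$ the minimizer anticipates exactly the move that the maximizer makes, so (3) quantifies the full descent condition of [6]. The case $J=1<K$ is the unrolling of [2].

**Remark 1 (Descent alone is not enough)** Take $f(x,y)=xy$ on $\mathbb R^2$ and $\beta=J=K=1$, so that $\hat f(x,y)=xy+x^2$. Full LOLA with descent step $4/5$ reads
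$$x^{k+1}=x^k-\tfrac45(y^k+2x^k),\qquad y^{k+1}=y^k+x^{k+1},$$
and has the orbit $(x^k,y^k)=(-1)^k(1,\tfrac12)$. Each descent step lowers $\hat f$ from $3/2$ to $1/2$, while $\psi=-1/16$. The fraction realized is therefore $16/25$.

In the notation of [6], this is the choice $A=5/4$, $B=1$. It meets the step size bounds of Theorem 1 there, and it passes the Armijo tests for $\sigma_x\le1/5$. Every multiple of the orbit is again an orbit. Theorems 1–3 of [6] thus need an additional hypothesis, and we do not use them. □

## 3 Obtaining sufficient full descent

### 3.1 Full LOLA

Suppose that $\mathcal X=\mathbb R^n$, that $\hat f(\cdot,y)$ has an $\ell$-Lipschitz gradient, and that the Polyak–Łojasiewicz inequality $\|\nabla_x\hat f\|^2\ge2\mu(\hat f-\psi)$ holds. Then $N$ Full LOLA steps $x\leftarrow x-\ell^{-1}\nabla_x\hat f(x,y^k)$ give (3) with $\theta=1-(1-\mu/\ell)^N$ [13]. In particular, $N\ge(\ell/\mu)\ln3$ steps give $\theta>2/3$, independently of the accuracy sought.

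Condition (3) can also be used as a stopping test. It says that the remaining gap is at most $1/\theta-1$ times the decrease already obtained, so any upper bound on the gap can certify it. For an arbitrary nonconvex cost, meeting the condition may be computationally hard.

### 3.2 Linearized LOLA

When $\mathcal Y=\mathbb R^m$, the anticipated cost is often replaced by
$$\tilde f_\eta(x,y):=f(x,y)+\eta\|\nabla_yf(x,y)\|^2.\tag{4}$$
The choice $\eta=K\beta$ is the first order expansion of $\hat f$ in $\beta$. The choice $\eta=\beta/2$ gives the standard LOLA direction $-\nabla_xf-\beta\nabla_{xy}f\,\nabla_yf$, and $\eta=0$ gives alternating descent ascent. The function $\hat f$ never exceeds $\Phi$, because it is a value that the maximizer can reach. The function $\tilde f_\eta$ can exceed $\Phi$, and Theorem 2 shows that this matters.

## 4 Asymptotic convergence

The global results use the following assumption.

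**Assumption 1** *There is a saddle point $(x^*,y^*)$. For every $x\in\mathcal X$, the function $f(x,\cdot)$ is concave on $\mathbb R^m$ and has an $L$-Lipschitz gradient.* □

Convexity in $x$ is not assumed. For example, let $\mathcal Y=\mathbb R^m$ and $f(x,y)=y'G(x)-h(y)$, where $h$ is convex, has an $L$-Lipschitz gradient and is minimized at $0$. The assumption then holds as soon as $G$ has a zero in $\mathcal X$.

We measure progress by the two nonnegative gaps
$$E_k:=\hat f(x^k,y^k)-\psi(y^k),\qquad D_k:=f^*-\psi(y^k).$$

**Theorem 1 (Global threshold)** *Let Assumption 1 hold, let $\beta L\le1$, and let*
$$\theta>\frac{2J}{2K+J}.\tag{5}$$
*Every $\theta$-full descent ascent sequence has the following properties.*

*(a) The sequence $\{y^k\}$ is bounded and, with $c$ depending only on $\theta$ and $K/J$,*
$$\sum_{k\ge1}\Big(E_k+D_k+\frac J\beta\|T_{x^k}(y^k)-y^k\|^2\Big)\le c\Big(E_0+\frac{\|y^0-y^*\|^2}{J\beta}\Big).$$

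*(b) Every limit point is both a global minmax and a stationary point.*

*(c) If $\mathcal Y$ is bounded, then $\sum_k(\Phi(x^k)-f^*)^2<\infty$.*

*(d) Suppose that $f$ is also convex in $x$. If a limit point exists, it is a saddle point and $\{y^k\}$ converges. If $\mathcal Y$ is bounded, then $\Phi\big(\frac1N\sum_{k=1}^Nx^k\big)-f^*=O(1/N)$.* □

The constant is easiest to interpret when $J=K=1$, $\mathcal Y=\mathbb R^m$, and $f(x^{k+1},\cdot)$ is affine with slope $g$. The maximizer moves second. Unless it gets closer to $y^*$, it obtains at least $f^*+\frac12\beta\|g\|^2$. Its move then raises the anticipated cost by $\beta\|g\|^2$. In the tightest cycle, the minimizer therefore takes the excess over $f^*$ from $\frac32\beta\|g\|^2$ back to $\frac12\beta\|g\|^2$, removing two thirds of it.

Any $\theta>0$ suffices once $K/J>1/\theta-1/2$. A single Full LOLA step per iteration can therefore be enough, as in the following nonconvex class.

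**Corollary 1 (One descent step)** *Let $f(x,y)=y'G(x)$ on $\mathbb R^n\times\mathbb R^m$, where $\nabla G$ is $M$-Lipschitz and $\sigma_1^2I\preceq\nabla G'\nabla G\preceq\sigma_2^2I$ with $\sigma_1>0$. Take any $x^0$, take $y^0=0$, and set*
$$\kappa:=\frac{\sigma_2^2}{\sigma_1^2}\max\Big\{1,\frac{M\|G(x^0)\|}{\sigma_1^2}\Big\},\qquad\alpha:=\frac1{2K\beta\kappa\sigma_1^2}.$$
*If $K\ge\kappa J$, the iteration $x^{k+1}=x^k-\alpha\nabla_x\hat f(x^k,y^k)$, $y^{k+1}=T^J_{x^{k+1}}(y^k)$ converges linearly to a saddle point.* □

We next show that the threshold (5) cannot be lowered. By a *bad cycle* we mean a sequence of period two that satisfies (3) and contains no stationary point.

**Theorem 2 (Sharpness)** *Fix $\beta>0$, $L\ge0$ and $1\le J\le K$. In each of the following cases, some problem satisfying Assumption 1, with $\mathcal X$ compact, $\mathcal Y=\mathbb R^m$ and $n,m\le2$, has a bad cycle.*

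*(a) $\theta=2J/(2K+J)$. If $\beta L=1$, the cost can be taken to be a convex-concave polynomial.*

*(b) $\theta=1$, $J=K=1$ and $\beta L>1$.*

*(c) $\theta=1$, and $\hat f$ is replaced by $\tilde f_\eta$ in (3) and in the definition of $\psi$, where either $0\le\eta\le J\beta/2$ or $\eta L>1/2$.* □

In the setting $J=K=1$ of [6], the two theorems give a complete answer: **all limit points of all $\theta$-full descent ascent sequences are stationary, on every problem satisfying Assumption 1, if and only if $\beta L\le1$ and $\theta>2/3$.** Additional ascent steps do not lower the threshold as long as $J=K$.

Part (c) separates Full LOLA from its linearization. When $J\beta L\ge1$, in particular for $\beta=1/L$, it covers every $\eta\ge0$. At that step size no cost of the form (4) guarantees convergence, even if it is minimized exactly.

Our last result is local and does not use Assumption 1. At a stationary point, put
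$$P:=\nabla_{xx}f,\quad C:=\nabla_{xy}f,\quad Q:=-\nabla_{yy}f,\quad R:=I-\beta Q,\quad S_j:=\beta\sum_{i=0}^{j-1}R^i,$$
and define
$$H:=P+CS_{2K}C',\qquad\lambda:=\lambda_{max}\big(H^{-1}CR^{2K}S_J(I+R^J)^{-1}C'\big).\tag{6}$$

**Theorem 3 (Capture threshold)** *Let $(x^*,y^*)$ be an interior stationary point with nonsingular Hessian, near which $f$ is $C^3$. Assume $0\preceq\beta Q\prec I$ and $H\succ0$, and replace $\mathcal X$ by a sufficiently small closed ball around $x^*$.*

*(a) If $\lambda<1$ and $\theta>4\lambda/(1+\lambda)^2$, every $\theta$-full descent ascent sequence that comes close enough to $(x^*,y^*)$ converges to it linearly.*

*(b) If $\lambda>1$ or $\theta<4\lambda/(1+\lambda)^2$, there are $\theta$-full descent ascent sequences that start arbitrarily close to $(x^*,y^*)$ and leave a fixed neighborhood of it.* □

Consider a strict local minmax in the sense of [14], that is, $Q\succ0$ and $P+CQ^{-1}C'\succ0$. If $\beta Q\prec I$, then $H\succ0$ for large $K$, and $\lambda=O(\|R\|^{2K})$. Any fixed $\theta>0$ thus captures the point if the anticipation is deep enough, even when $P$ is indefinite.

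If $P\succeq0$, then $\lambda\le J/(4K)$, with equality for $f=xy$. For $J=K$ the local threshold at such points is at most $16/25$, the fraction found in Remark 1. For bilinear costs, the sufficiency of this value belongs to the theory of the inexact Uzawa method [10]. Since $16/25<2/3$, the global threshold cannot be found by linearizing at these saddle points.

## 5 Conclusion

We have determined how much descent a minimizer needs when it anticipates a gradient ascent opponent. Under concavity and the existence of a saddle point, the threshold is $2J/(2K+J)$, which is two thirds for exact anticipation. Near the stationary points of Theorem 3, it is an explicit function of the Hessian.

Our results leave open the equality cases of Theorem 3 and the largest admissible $\beta$ when $K>1$. Apart from the convex-concave polynomial, the examples of Theorem 2 make use of nonconvexity in $x$. The exact threshold for convex-concave problems with $\beta L\ne1$ is therefore also open.

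## Appendix - Proofs of Theorems

Replacing $f$ by $\beta f$ reduces Theorems 1 and 2 to the case $\beta=1$, which we assume in their proofs.

The inequalities behind the following lemma come from the tight analysis of gradient methods [15, 16]. We prove the form that we need. Exploiting the negative regret of the player that moves second is an idea from online learning; see [17].

**Lemma 1 (Projected gradient ascent)** *Let $\phi$ be concave on $\mathbb R^m$ with a $1$-Lipschitz gradient. Let $y_0\in\mathcal Y$, $y_{j+1}=\Pi(y_j+\nabla\phi(y_j))$ and $\Delta_j:=\phi(y_{j+1})-\phi(y_j)$. There are vectors $s_j$, $j\ge1$, such that for all $u\in\mathcal Y$ and $1\le J\le K$,*
$$\phi(u)-\phi(y_j)\le s_j'(u-y_j),\qquad\|y_{j+1}-y_j\|\le\|s_j\|,\tag{7a}$$
$$\Delta_j\le\|s_j\|^2\le\Delta_{j-1},\tag{7b}$$
$$\phi(y_K)-\phi(u)\ge\frac{\|y_J-u\|^2-\|y_0-u\|^2}{2J}+\frac J2\|s_J\|^2+(K-J)\Delta_K,\tag{7c}$$
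$$\phi(y_K)-\phi(u)\ge-\frac{\|y_0-u\|^2}{4K}.\tag{7d}$$
□

*Proof.* Put $g_j:=\nabla\phi(y_j)$, $p_j:=y_{j+1}-y_j$ and $s_{j+1}:=p_j+g_{j+1}-g_j$. The projection satisfies
$$(g_j-p_j)'(u-y_{j+1})\le0\qquad\forall u\in\mathcal Y.\tag{8}$$
Since $g_j-p_j=g_{j+1}-s_{j+1}$, we get $g_j'(u-y_j)\le s_j'(u-y_j)$ for $j\ge1$. With concavity, this proves the first part of (7a). Taking $u=y_j$ in (8) then gives $\|p_j\|^2\le g_j'p_j\le s_j'p_j$. Hence $\|p_j\|\le\|s_j\|$ and $\Delta_j\le s_j'p_j\le\|s_j\|^2$.

The standard inequality for smooth concave functions [18, Theorem 2.1.5] gives
$$\Delta_j\ge g_{j+1}'p_j+\tfrac12\|g_{j+1}-g_j\|^2=g_j'p_j+\tfrac12\|s_{j+1}\|^2-\tfrac12\|p_j\|^2.$$
Adding $\phi(y_j)-\phi(u)\ge g_j'(y_j-u)$ and using (8), we obtain
$$\begin{aligned}\phi(y_{j+1})-\phi(u)&\ge p_j'(y_{j+1}-u)-\tfrac12\|p_j\|^2+\tfrac12\|s_{j+1}\|^2\\&=\tfrac12\big(\|y_{j+1}-u\|^2-\|y_j-u\|^2+\|s_{j+1}\|^2\big).\end{aligned}\tag{9}$$
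The map $I+\nabla\phi$ is nonexpansive, so $\|s_{j+1}\|\le\|p_j\|$. Thus (9) with $u=y_j$ gives $\Delta_j\ge\|s_{j+1}\|^2$, which completes (7b).

For $1\le j\le J$, inequality (7b) implies
$$\phi(y_K)-\phi(y_j)\ge(J-j)\|s_J\|^2+(K-J)\Delta_K.$$
Adding (9) at index $j-1$ and using $\|s_j\|\ge\|s_J\|$ yields
$$\phi(y_K)-\phi(u)\ge\tfrac12\big(\|y_j-u\|^2-\|y_{j-1}-u\|^2\big)+\big(J-j+\tfrac12\big)\|s_J\|^2+(K-J)\Delta_K.$$
The average over $j=1,\dots,J$ is (7c). Finally, by (7a),
$$\frac{\|y_K-u\|^2}{2K}+\frac K2\|s_K\|^2\ge\|s_K\|\,\|y_K-u\|\ge\phi(u)-\phi(y_K).$$
Inserting this in (7c) with $J=K$ gives (7d). ■

**Theorem 1 (Global threshold)**

*Proof.* Put
$$\tau:=K/J,\qquad W_k:=\frac{\|y^k-y^*\|^2}{2J},\qquad e_k:=\hat f(x^{k+1},y^k)-\psi(y^k).$$
Condition (3) reads $e_k\le(1-\theta)E_k$. By (1), $\psi(y)\le\hat f(x^*,y)\le f^*$. By (1) and (7d) with $u=y^*$, we have $\hat f(x,y)\ge f^*-\|y-y^*\|^2/(4K)$ for all $x\in\mathcal X$. Therefore
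$$0\le D_k\le W_k/(2\tau).\tag{10}$$

Apply Lemma 1 to $\phi=f(x^{k+1},\cdot)$ and $y_0=y^k$. Then $y_J=y^{k+1}$ and $\phi(y_K)-f^*=e_k-D_k$. By (7b), the increase of the anticipated cost caused by the maximizer satisfies
$$\Gamma_k:=\hat f(x^{k+1},y^{k+1})-\hat f(x^{k+1},y^k)=\sum_{j=K}^{K+J-1}\Delta_j\le J\Delta_K\le J\|s_J\|^2=:\gamma_k.$$
The definitions give the identity
$$E_{k+1}-D_{k+1}=e_k-D_k+\Gamma_k.\tag{11}$$
Since $\phi(y^*)\ge f^*$, inequality (7c) with $u=y^*$ gives
$$W_{k+1}-W_k\le e_k-D_k-\tfrac12\gamma_k-(\tau-1)\Gamma_k.\tag{12}$$

Condition (5) is equivalent to $1/\theta-1<\tau-\frac12$. We can therefore choose $a$ with
$$\max\{\tau-1,\ 1/\theta-1\}<a<\tau-\tfrac12.$$
Set $V_k:=W_k+a(E_k-D_k)$. By (10),
$$V_k\ge\tfrac12W_k+aE_k.\tag{13}$$
By (11) and (12),
$$\begin{aligned}V_{k+1}-V_k&\le(1+a)e_k-aE_k-D_k-\tfrac12\gamma_k+(a-\tau+1)\Gamma_k\\&\le-\big((1+a)\theta-1\big)E_k-D_k-\big(\tau-\tfrac12-a\big)\gamma_k.\end{aligned}\tag{14}$$
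Both coefficients in parentheses on the last line are positive.

(a) By (13) and (14), $W_k\le2V_0$, so $\{y^k\}$ is bounded. By (7a), $\gamma_k\ge J\|T_{x^{k+1}}(y^{k+1})-y^{k+1}\|^2$. Summing (14) and using $0\le V_k$ and $V_0\le W_0+aE_0$ proves the bound.

(b) Let $(\bar x,\bar y)$ be a limit point. By (a) and continuity, $T_{\bar x}(\bar y)=\bar y$. Hence $\nabla_yf(\bar x,\bar y)'(u-\bar y)\le0$ on $\mathcal Y$, and $\bar y$ maximizes the concave function $f(\bar x,\cdot)$. As $\hat f(x^k,y^k)=f^*+E_k-D_k\to f^*$, we obtain
$$\Phi(\bar x)=f(\bar x,\bar y)=\hat f(\bar x,\bar y)=f^*.$$
The point is thus a global minmax.

For any $x\in\mathcal X$, passing to the limit in $\hat f(x,y^k)\ge f^*-D_k$ gives $\hat f(x,\bar y)\ge f^*$. Apply Lemma 1 to $f(x,\cdot)$ with $y_0=\bar y$. By concavity and the optimality of $\bar y$ for $f(\bar x,\cdot)$,
$$\Delta_0\le\big(\nabla_yf(x,\bar y)-\nabla_yf(\bar x,\bar y)\big)'\big(T_x(\bar y)-T_{\bar x}(\bar y)\big)=O(\|x-\bar x\|^2)$$
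as $x\to\bar x$. By (7b),
$$f(x,\bar y)\ge\hat f(x,\bar y)-K\Delta_0\ge f(\bar x,\bar y)-O(\|x-\bar x\|^2).$$
Differentiating along segments of $\mathcal X$ that start at $\bar x$ proves stationarity in $x$.

(c) Return to $\phi=f(x^{k+1},\cdot)$ and $y_0=y^k$. By (7a) at index $K$ and $\|s_K\|\le\|s_J\|$,
$$0\le\Phi(x^{k+1})-f^*\le E_k+\operatorname{diam}(\mathcal Y)\sqrt{\gamma_k/J}.$$
The right side is square summable by (14).

(d) Under convexity a stationary point is a saddle point, so we may take a limit point $(\bar x,\bar y)$ as $(x^*,y^*)$. The corresponding $V_k$ is nonincreasing and tends to zero along a subsequence. By (13), $y^k\to\bar y$.

For the last claim, (7c) gives
$$f(x^{k+1},u)-f^*\le E_k+\frac{\|y^k-u\|^2-\|y^{k+1}-u\|^2}{2J}\qquad\forall u\in\mathcal Y.$$
Average over $k=0,\dots,N-1$, apply Jensen's inequality and (a), and maximize over $u$. ■

**Corollary 1 (One descent step)**

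*Proof.* With $p:=G(x)+y/(2K\beta)$, we have $\hat f(x,y)=K\beta\|p\|^2-\|y\|^2/(4K\beta)$. For fixed $y$ and $0<t\le\sigma_2^{-2}$, Taylor's formula shows that the step $x\leftarrow x-t\nabla G(x)p$ changes $p$ into a vector $p^+$ with
$$\|p^+\|\le\big(1-t\sigma_1^2+\tfrac12Mt^2\sigma_2^2\|p\|\big)\|p\|.$$
For small $t$, repeated steps decrease $\|p\|$ geometrically and converge to a zero of $p$. Hence $\psi(y)=-\|y\|^2/(4K\beta)$, and Assumption 1 holds with $y^*=0$, $f^*=0$ and $L=0$. In particular $E_k=K\beta\|p_k\|^2$, where $p_k$ is the value of $p$ at $(x^k,y^k)$.

The stated step has $t=1/(\kappa\sigma_1^2)$. If $E_k\le E_0$, then $\|p_k\|\le\|G(x^0)\|$, and so $\|p_k^+\|\le(1-\frac1{2\kappa})\|p_k\|$. Step $k$ then satisfies (3) with
$$\theta=\frac{4\kappa-1}{4\kappa^2}>\frac2{2\kappa+1}\ge\frac{2J}{2K+J}.$$
Since $y^0=0$, we have $V_0=aE_0$. Induction with (13) and (14) gives $E_k\le E_0$ for all $k$. Equality holds on the right of (10), so $V_k$ is at most a constant times $E_k+D_k$. By (14), it decays geometrically. So do $y^k$, $p_k$ and $x^{k+1}-x^k$. Hence $x^k$ converges linearly to a zero of $G$. ■

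**Theorem 2 (Sharpness)**

*Proof.* In each example, the origin is a saddle point of value zero. We have $\nabla_yf\ne0$ at both points of the cycle, so neither is stationary. By symmetry it suffices to check one of the two steps.

(a) For $L=1$, take
$$f(x,y)=xy-\tfrac12(1-x^2)y^2\qquad\text{on }[-1,1]\times\mathbb R.$$
This cost is convex in $x$ and concave in $y$. Consider $(x^k,y^k)=(-1)^k(1,J/2)$. Since $T_{\pm1}(y)=y\pm1$, the ascent equation in (3) holds. Since $\hat f(\pm1,y)=K\pm y$, each descent step lowers $\hat f$ from $K+J/2$ to $K-J/2$. It remains to show that $\psi(\pm J/2)=0$.

We have $\hat f(0,y)=0$. Let $0<t:=|x|<1$ and $g:=\nabla_yf=x-(1-t^2)y$. Then $f=(t^2-g^2)/(2-2t^2)$, and each ascent step multiplies $g$ by $t^2$. Therefore
$$\hat f(x,y)=\frac{t^2-t^{4K}g^2}{2(1-t^2)}.$$
For $|y|=J/2$,
$$|g|\le t+J(1-t)\le(2-t)^{J-1}\le t^{1-J}\le t^{1-2K},$$
so $\hat f(x,y)\ge0$. The fraction realized is exactly $J/(K+J/2)$.

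For arbitrary $L\ge0$, take
$$f(x,y)=(x_1-x_2)y+K\big(x_1+x_2-(x_1-x_2)^2\big)\qquad\text{on }[0,1]^2\times\mathbb R.\tag{15}$$
Here $\hat f(x,y)=(x_1-x_2)y+K(x_1+x_2)$, and so $\psi(\pm J/2)=0$. The sequence that alternates between $((1,0),J/2)$ and $((0,1),-J/2)$ realizes the same fraction.

(b) We use the following observation. If $h$ is Lipschitz on $[-1,1]$ and $h(1)<\min\{h(0),h(-1)\}$, then $x=1$ minimizes $h(x)+bx^2(1-x^2)$ for all large $b$. Near $1$ this holds because the penalty has a simple zero. Near $0$ and $-1$ it holds by continuity. Elsewhere $x^2(1-x^2)$ is bounded away from zero. Adding this penalty to a cost leaves $T_x$ unchanged and adds the same term to $\hat f$ and $\tilde f_\eta$.

Choose $\rho>1$ and $\epsilon>0$ with $\rho(1+\epsilon^2)<\min\{L,2\}$. On $[-1,1]\times\mathbb R^2$, let
$$f_0(x,y)=xy_1-\tfrac\rho2\,(xy_1+\epsilon x^2y_2)_+^2,\qquad y^\pm=\Big(\pm\frac12,\frac1{2\epsilon}\Big).$$
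The function $f_0(x,\cdot)$ is concave, with a $\rho(1+\epsilon^2)$-Lipschitz gradient. Put $v:=(1-\rho)/2<0$ and consider three replies to $y^-$.

- For $x=1$, the gradient is $(1,0)$. Thus $T_1(y^-)=y^+$ and $\hat f_0(1,y^-)=v$.
- For $x=0$, we have $\hat f_0(0,y^-)=0>v$.
- For $x=-1$, the current value is $v$ and the gradient is nonzero. Its Lipschitz constant is less than $2$, so the ascent is strict and $\hat f_0(-1,y^-)>v$.

For $f=f_0+bx^2(1-x^2)$ with $b$ large, exact minimization therefore alternates between $(-1,y^-)$ and $(1,y^+)$.

(c) If $0\le\eta\le J/2$, use (15) with the coefficient $K$ replaced by $\eta$. Then $\tilde f_\eta=(x_1-x_2)y+\eta(x_1+x_2)$, which is minimized by $x=(1,0)$ when $y=-J/2$. This gives the same cycle, now with $\theta=1$.

If $\eta L>1/2$, take $f_0=xy_1-\frac L2(1-x^2)y_2^2$ on $[-1,1]\times\mathbb R^2$, and $y^\pm=(\pm J/2,r)$. At $y^-$, the values of $f_0+\eta\|\nabla_yf_0\|^2$ for $x=1,-1,0$ are, respectively,
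$$\eta-J/2,\qquad\eta+J/2,\qquad\big(\eta L-\tfrac12\big)Lr^2.$$
The first is strictly the smallest when $r$ is large, and $T_1^J(y^-)=y^+$. The penalty from (b) completes the construction. ■

**Theorem 3 (Capture threshold)**

*Proof.* Translate so that $(x^*,y^*)=0$ and $f(0)=0$. The projection is inactive near the origin. We write $o(1)$ for scalars or matrices that tend to zero as the current point tends to the origin. The matrices $Q$, $R$ and $S_j$ commute, the last two are positive definite, and $QS_j=I-R^j$.

*Local expansions.* Let $g=\nabla_yf(x,y)$. By Taylor's formula, one ascent step replaces $g$ by $(R+o(1))g$ and increases $f$ by $\frac\beta2g'(I+R+o(1))g$. Hence, for each fixed $j$,
$$T_x^j(y)-y=(S_j+o(1))g,\qquad f(x,T_x^j(y))-f(x,y)=\tfrac12g'(S_{2j}+o(1))g.\tag{16}$$
The function $\hat f$ is $C^2$, and $g=C'x-Qy$ to first order. At the origin, (16) therefore gives
$$\nabla\hat f=0,\qquad\nabla_{xx}\hat f=H,\qquad\nabla_{xy}\hat f=CR^{2K},\qquad\nabla_{yy}\hat f=-QR^{2K}.$$

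Choose the ball $\mathcal X$ so that $\hat f(\cdot,y)$ is uniformly strongly convex on it for small $y$. By the implicit function theorem, its minimizer $\xi(y)$ is $C^1$, with $\xi(0)=0$ and derivative $-H^{-1}CR^{2K}$ at $0$. Consequently,
$$E:=\hat f(x,y)-\psi(y)=\big(\tfrac12+o(1)\big)\|x-\xi(y)\|_H^2,\qquad D:=-\psi(y)=\tfrac12y'(\Omega+o(1))y,$$
where
$$\Omega:=QR^{2K}+R^{2K}C'H^{-1}CR^{2K}\succeq0.$$
If $y'\Omega y=0$, then $Qy=0$, hence $Ry=y$ and $Cy=0$. The Hessian of $f$ is nonsingular, so $y=0$. Thus $\Omega\succ0$.

(a) Consider one step from $z=(x,y)$ to $(x^+,y^+)$. Define $e$ and $\Gamma$ as in the proof of Theorem 1. Since $e\le E$, strong convexity gives $\|x^+\|=O(\|z\|)$. The estimates below are therefore uniform over all admissible $x^+$.

Now let $g=\nabla_yf(x^+,y)$. From (16) and $S_{2K+2J}-S_{2K}=R^{2K}S_J(I+R^J)=:Z\succ0$, we obtain
$$\Gamma=\tfrac12g'(Z+o(1))g,\qquad\xi(y^+)-\xi(y)=-\big(H^{-1}CR^{2K}S_J+o(1)\big)g.$$
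By (6), the squared operator norm of $H^{-1/2}CR^{2K}S_JZ^{-1/2}$ is $\lambda$. Hence
$$\tfrac12\|\xi(y^+)-\xi(y)\|_H^2\le(\lambda+o(1))\Gamma.$$

The hypothesis allows us to choose $\delta$ with $\sqrt{1-\theta}<\delta<(1-\lambda)/(1+\lambda)$. The triangle inequality and Young's inequality give
$$E^+\le\frac e\delta+\frac{\lambda\Gamma}{1-\delta}+o(1)(E+\Gamma).$$
Set $V:=\delta E+D$. Identity (11) still holds, so
$$\begin{aligned}V^+-V&=(1+\delta)E^+-\delta E-e-\Gamma\\&\le-\Big(\delta-\frac{1-\theta}\delta\Big)E-\Big(1-\lambda\frac{1+\delta}{1-\delta}\Big)\Gamma+o(1)(E+\Gamma).\end{aligned}$$
Both coefficients in parentheses are positive by the choice of $\delta$.

It remains to compare $E+\Gamma$ with $V$. Both $x$ and $x^+$ lie within $O(\sqrt E)$ of $\xi(y)$, and $\|g\|=O(\sqrt\Gamma)$. Thus $\|\nabla_yf(\xi(y),y)\|=O(\sqrt{E+\Gamma})$. On the other hand,
$$\nabla_yf(\xi(y),y)=-\big(R^{-2K}\Omega+o(1)\big)y.$$
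It follows that $\|z\|^2=O(E+\Gamma)$. The function $V$ lies between two positive multiples of $\|z\|^2$. Hence $V^+\le(1-c)V$ near the origin for some $c>0$, which proves (a).

(b) If $\lambda>1$, put $\delta=0$. Otherwise choose $\delta$ with $(1-\lambda)/(1+\lambda)<\delta<\sqrt{1-\theta}$. In both cases $\lambda>(1-\delta)/(1+\delta)$. Consider the $C^1$ iteration
$$x^+=\xi(y)-\delta\big(x-\xi(y)\big),\qquad y^+=T^J_{x^+}(y).$$
It has $e=\delta^2(1+o(1))E$, so it satisfies (3) near the origin. Its linearization is
$$x^+=-\delta x-(1+\delta)H^{-1}CR^{2K}y,\qquad y^+=R^Jy+S_JC'x^+.$$
For $t\ge1$, define
$$\Lambda(t):=\lambda_{max}\big(tH^{-1}CR^{2K}S_J(tI+R^J)^{-1}C'\big).$$
This function is continuous and bounded, and $\Lambda(1)=\lambda$. Hence $\Lambda(t)=(t-\delta)/(1+\delta)$ for some $t>1$.

Let $x$ be an eigenvector for $\Lambda(t)$ and put $y=t(tI+R^J)^{-1}S_JC'x$. Substitution shows that $(x,y)$ is an eigenvector of the linearization with eigenvalue $-t<-1$. A fixed point of a $C^1$ map whose Jacobian has spectral radius greater than one is Lyapunov unstable. This proves (b), since an orbit that has left the neighborhood can be continued by exact minimization.

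Finally, we verify the bound $\lambda\le J/(4K)$ stated after the theorem. For $r\in(0,1]$, summing $r^i+r^{J-1-i}\le1+r^{J-1}$ over $0\le i<J$ gives $r\sum_{i<J}r^i\le\frac J2(1+r^J)$. Therefore
$$\frac{r^{2K}\sum_{i<J}r^i}{1+r^J}\le\frac J2r^{2K-1}\le\frac J{4K}\sum_{i<2K}r^i.$$
Apply this to the eigenvalues of $R$. If $P\succeq0$, we obtain
$$CR^{2K}S_J(I+R^J)^{-1}C'\preceq\frac J{4K}\,CS_{2K}C'\preceq\frac J{4K}\,H.$$
■
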